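# The Noise Threshold of LowRankAlign at Every Rank for Gaussian Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

LowRankAlign (LRA), a graph alignment method of Feizi et al., pairs the $i$-th eigenvectors of two graphs for $i\le k$ and maximizes an assignment score over all $2^k$ choices of their signs. We ask how much noise the method tolerates at rank $k$. We answer this for complete graphs with $n$ nodes, correlated Gaussian weights and noise level $\sigma$. For every $1\le k\le n$, the fraction of correctly aligned nodes falls from $1-o(1)$ to $o(1)$ at $\sigma=(k/n)^{1/6}n^{-1/k}$, up to a polylogarithmic factor. For fixed $k$ this is the exact order of the threshold. For $k\ge\log^2 n$ the transition is sharp, and we find its constant. In particular, at full rank LRA works until $\sigma^2$ is of order $1/\log n$, where paired eigenvectors have average overlap only $O(\sqrt{\log n/n})$. The results concern the exact optimizer, which enumeration of signs finds in polynomial time only for $k=O(\log n)$.

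## 1 Introduction

In graph alignment one is given two graphs and looks for the bijection between their nodes that best preserves edges. The problem appears in the comparison of biological networks, in computer vision and in de-anonymization. Spectral methods describe each node by its entries in some eigenvectors, and then match these descriptions by a linear assignment.

Feizi et al. [1] introduced such a method, *LowRankAlign* (LRA). It uses the top $k$ eigenvectors of each graph, scales them by their eigenvalues, and optimizes over their signs. The experiments in [1] use $k=2$ or $3$, and the truncation is presented as a heuristic. The performance bound given there involves a relaxation gap that is not evaluated under any noise model. This leaves a basic question: *how much noise tolerance does the rank buy?*

There is a natural guess. In a random matrix, noise of size $\sigma\gg n^{-1/6}$ makes even the top eigenvector nearly orthogonal to its original direction [11, 12]. Deeper eigenvectors have smaller gaps and are less stable. One might conclude that no rank takes LRA beyond $n^{-1/6}$.

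For graphs with correlated Gaussian weights, we show that this guess is right at low rank and wrong at high rank. Below, success means aligning all but $o(n)$ nodes, and failure means aligning only $o(n)$.

**1. Low rank.** For fixed $k$, LRA succeeds if $\sigma\ll n^{-1/6-1/k}$ and fails if $\sigma\gg n^{-1/6-1/k}$. The same holds for all $k\le\log^2n$, up to a factor $k^4$ on each side.

**2. High rank.** For $\log^2n\le k\le n$, LRA passes from success to failure at an explicit sharp threshold
$$\sigma_*^2\asymp \frac{(k/n)^{1/3}}{\log n}.$$

The reason is the search over signs. At high noise the overlap of two paired eigenvectors is small and has a random sign. The search replaces each overlap by its absolute value, and $k$ small positive terms can outweigh every wrong assignment.

Section 2 reviews earlier work. Section 3 states the thresholds and the two propositions behind the sharp one. Section 4 concludes, and Section 5 contains the proofs.

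## 2 Review of Prior Work

The related results fall into four groups.

**1. Methods that pair eigenvectors.** These go back to Umeyama [2]. The closest result to ours is by Ganassali, Lelarge and Massoulié [3]. They show that aligning the two leading eigenvectors has threshold $\sigma=n^{-7/6+o(1)}$ in the Gaussian model. Apart from the rule for choosing the sign, this is LRA with $k=1$. A search over signs is also studied in [5, 6] for geometric models, where the observed matrices themselves have low rank. We know of no published threshold for LRA with $k\ge2$ in the present model.

**2. Other methods for the Gaussian model.** The solution of the Birkhoff relaxation is close to the true permutation for $\sigma=o(n^{-1/2}/\log^4 n)$ [7]. GRAMPA compares all pairs of eigenvectors and is proved to give exact recovery for $\sigma\le c/\log n$ [4]. It was motivated in part by the fragility of one-to-one pairing. Ding and Li [8] give a polynomial-time, non-spectral algorithm for any constant correlation. LRA does not compete with that algorithm, and our aim is to determine what pairing eigenvectors achieves.

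**3. Planted assignment.** For independent Gaussian feature vectors, the critical signal-to-noise ratio $\sqrt{2\log n}$ appears in [9]. The scale $n^{-1/k}$ in dimension $k$, and the use of improving transpositions, appear in [10]. In our problem the features are dependent and their signs are chosen from the data.

**4. Eigenvectors under noise.** The Cauchy profile of mean squared overlaps is computed in [13]. Benigni [14] proves Gaussian fluctuations with this profile in the bulk. We need a law of large numbers for absolute overlaps that remains valid near the spectral edge. We derive it from the optimal local law of [15] and an approximate rotation invariance.

## 3 Noise Thresholds of LowRankAlign

### 3.1 Problem Formulation and Notation

A GOE matrix is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians. Their variance is $1/n$ off the diagonal and $2/n$ on it. Let $A$ and $Z$ be independent GOE matrices. For $0<\sigma\le1$ put
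$$B=\rho A+\sigma Z,\qquad \rho=\sqrt{1-\sigma^2}.$$
We observe $G_1=A$ and $G_2=P^TBP$ for an unknown permutation matrix $P$. Let $\lambda_1>\dots>\lambda_n$ and $\mu_1>\dots>\mu_n$ be the eigenvalues of $G_1$ and $G_2$. Let $v_i$ and $u_i$ be the corresponding unit eigenvectors.

Fix a continuous function $h:\mathbb R\to\mathbb R$ that is positive on $[-2,2]$, and put $a_i=h(\lambda_i)h(\mu_i)$.

**Algorithm 1 (LRA of rank $k$ [1]).** Over permutation matrices $X$ and signs $s\in\{-1,1\}^k$, maximize
$$\sum_{i=1}^k s_i\,a_i\,v_i^TXu_i .$$

In [1] the matrices are shifted to be positive definite and the weights are products of eigenvalues. This corresponds to $h(x)=x+\delta$ with $\delta>2$. The choice $h\equiv1$ gives unweighted pairing.

We let $n\to\infty$, and $k$ and $\sigma$ may depend on $n$. "W.h.p." means with probability tending to one.

**Definition 1.** LRA *succeeds* if w.h.p. every maximizer $X$ agrees with $P$ on $n-o(n)$ nodes. It *fails* if w.h.p. every maximizer agrees with $P$ on $o(n)$ nodes.

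LRA commutes with relabeling, so from now on $P=I$. Let $\varphi(x)=\sqrt{4-x^2}/(2\pi)$ be the semicircle density, and define $\gamma_i\in[-2,2]$ by $\int_{\gamma_i}^2\varphi=i/n$.

### 3.2 The Threshold at Low Rank

**Theorem 1.** *Let $1\le k\le\log^2n$.*

*(a) If $\sigma k^{4}n^{1/6+1/k}\to0$, then LRA succeeds.*

*(b) If $\sigma k^{-4}n^{1/6+1/k}\to\infty$, then LRA fails.*

**Proof.** See Sections 5.6 and 5.7. ∎

Enumerating the signs takes $2^k$ linear assignments. With $k=\lceil\log n\rceil$, LRA therefore runs in polynomial time and tolerates noise $n^{-1/6}$, up to a polylogarithmic factor.

### 3.3 The Sharp Threshold at High Rank

Define
$$\sigma_*^2=\frac{1}{\pi^3\log n}\cdot\frac{\big(\int_{\gamma_k}^2h(x)^2\,dx\big)^2}{\int_{\gamma_k}^2h(x)^4\varphi(x)\,dx}. \tag{3.1}$$

**Theorem 2.** *Let $\log^2n\le k\le n$ and fix $\epsilon>0$. LRA succeeds if $\sigma\le(1-\epsilon)\sigma_*$, and fails if $\sigma\ge(1+\epsilon)\sigma_*$.*

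**Proof.** See Section 5.5. ∎

Since $2-\gamma_k\asymp(k/n)^{2/3}$, we have $\sigma_*^2\asymp(k/n)^{1/3}/\log n$. If $k=o(n)$, then $2-\gamma_k\sim(3\pi k/2n)^{2/3}$, the function $h$ cancels, and
$$\sigma_*^6\sim\frac{81}{16\pi^5}\,\frac{k}{n\log^3n}.$$
Combining the two theorems gives the following.

**Corollary 1.** *(a) Let $1\le k\le n$ and $\bar\sigma=(k/n)^{1/6}n^{-1/k}$. LRA succeeds if $\sigma\le\bar\sigma/\log^9n$, and fails if $\sigma\ge\bar\sigma\log^9n$.*

*(b) Let $n^{-1/6}\log^9n\le\sigma=o(1/\sqrt{\log n})$, and put $k_*=\frac{16\pi^5}{81}\,n\sigma^6\log^3n$. For fixed $\epsilon>0$, LRA succeeds if $k\ge(1+\epsilon)k_*$, and fails if $k\le(1-\epsilon)k_*$.*

**Remark 1.** Formula (3.1) also measures the effect of eigenvalue scaling. At $k=n$, unweighted pairing has $\sigma_*^2\log n=16/\pi^3$. The weights $h(x)=x+\delta$ give
$$\frac{16}{\pi^3}\cdot\frac{(\delta^2+4/3)^2}{\delta^4+6\delta^2+2},$$
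which is smaller for every shift. By Cauchy–Schwarz, the supremum over $h$ is $\pi^{-3}\int_{-2}^2\varphi^{-1}=2/\pi$. It is approached by truncations of $h^2=1/\varphi$, which favor both ends of the spectrum.

Theorem 2 rests on two propositions. Put
$$T=\sum_{i\le k}a_i|v_i^Tu_i|,\qquad \alpha=\Big(\sum_{i\le k}a_i^2\Big)^{1/2}.$$
Thus $T$ is the score of the true alignment under its best signs. The first proposition shows that $T/\alpha$ decides the outcome.

**Proposition 1.** *Let $k\to\infty$ and fix $\epsilon>0$.*

*(a) If $T\ge(1+\epsilon)\alpha\sqrt{2\log n}$ w.h.p., then LRA succeeds.*

*(b) Let $r\to\infty$ be integers with $r=o(n)$ and $\log r=o(k)$. If $T\le(1-\epsilon)\alpha\sqrt{2\log r}$ w.h.p., then LRA fails.*

**Proof.** See Section 5.2. ∎

The second proposition evaluates $T$. Put $\hat\imath=\min(i,n-i)$ and
$$w_i=\pi^2n\sigma^2\varphi(\gamma_i)^2\asymp\sigma^2n^{1/3}\hat\imath^{\,2/3}.$$
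Informally, $u_i$ is spread over about $w_i$ of the vectors $v_j$.

**Proposition 2.** *Let $k\to\infty$.*

*(a) Fix $b\in(0,1]$. Let $\mathcal J\subseteq\{1,\dots,k\}$ consist of at least $\sqrt k$ consecutive indices, all with $\hat\imath\ge\sqrt k$ and $w_i\ge k^b$. Then w.h.p.*
$$\sum_{i\in\mathcal J}a_i|v_i^Tu_i|\le(1+o(1))\sum_{i\in\mathcal J}h(\gamma_i)^2\sqrt{\frac{2}{\pi w_i}}. \tag{3.2}$$
*If also $\sigma^2=o(\min_{i\in\mathcal J}\varphi(\gamma_i))$, then (3.2) holds with equality.*

*(b) If $\sigma^2n^{1/3}k^{2/3}\le k^{1/50}$, then $T\ge k^{4/5}$ w.h.p.*

**Proof.** See Section 5.4. ∎

When $k\ge\log^2n$ and $\sigma\asymp\sigma_*$, (3.2) shows that the average of the $k$ overlaps is $O(\sqrt{\log n/k})$. LRA can thus succeed while almost all paired eigenvectors are nearly orthogonal.

## 4 Conclusion

For Gaussian weighted graphs, we located the noise threshold of LRA at every rank. The first few eigenvectors help by separating the nodes, which accounts for the factor $n^{-1/k}$. Later ones help even after the noise has mixed them, which accounts for the factor $k^{1/6}$.

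We have not treated exact recovery or binary graphs, and our bounds differ by a power of $k$ when $1\ll k<\log^2n$. We also give no efficient way to carry out the sign search at high rank.

## 5 Proofs

### 5.1 Preliminaries

Constants $c,C$ may depend on $h$ and may change from line to line. Both spectra lie in $[-2-o(1),2+o(1)]$ w.h.p. We may therefore modify $h$ outside a neighborhood of $[-2,2]$ so that always $c\le a_i\le C$. In particular $\alpha\asymp\sqrt k$.

For $z=E+\mathrm i\eta$ with $\eta>0$, let $m_n(z)=\frac1n\mathrm{Tr}(A-z)^{-1}$. Let $m(z)=(-z+\sqrt{z^2-4})/2$ be the Stieltjes transform of $\varphi$. We use the Hanson–Wright and Sudakov–Fernique inequalities [19] and three further published results.

**(F1)** [15, Theorem 1.1] There is $\eta_0>0$ such that, for every $q\ge1$,
$$\mathbb E|m_n(z)-m(z)|^q\le C_q(n\eta)^{-q}\qquad\text{if } 0<\eta\le\eta_0,\ |E|\le2+\eta.$$

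**(F2)** If $1\le k\le\log^2n$, then $\max_{i\le k+1}|\lambda_i-2|=O_{\mathbb P}((k/n)^{2/3})$. See [16] for bounded $k$ and [17] for $k\to\infty$. The same holds at the lower edge by symmetry.

**(F3)** [18, Chapter 5] If $f$ is $L$-Lipschitz on $SO(N)$ in the Frobenius norm, then under Haar measure $\mathbb P(|f-\mathbb Ef|>tL)\le2e^{-cNt^2}$.

Changing the sign of one row exchanges the two components of $O(N)$ and moves a matrix by distance $2$. So (F3) holds on $O(N)$ with $(t+2)L$ in place of $tL$. It holds unchanged if $f$ is invariant under that sign change.

Give all eigenvectors independent random signs. Write $A=V\Lambda V^T$ and $W_{ji}=v_j^Tu_i$. The columns of $W$ are the eigenvectors of $\rho\Lambda+\sigma V^TZV$, and $V^TZV$ is a GOE matrix independent of $(V,\Lambda)$. Hence $V$ is Haar distributed on $O(n)$ and independent of $(\Lambda,\mu,W)$.

We also use the Maurey–Pisier path $A_\theta=A\cos\theta+Z\sin\theta$, for $0\le\theta\le\theta_0=\arcsin\sigma$. It joins $A$ to $B$, and $\theta_0\le2\sigma$. For each $\theta$, the matrices $A_\theta$ and $\dot A_\theta$ are independent GOE matrices. The derivative of the $i$-th eigenvalue is therefore $N(0,2/n)$, and
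$$\Big\|\sup_{\theta\le\theta_0}|\lambda_i(\theta)-\lambda_i|\Big\|_{L^q}\le C_q\,\sigma/\sqrt n. \tag{5.1}$$

**Lemma 1.** *Condition on $\Lambda$.*

*(a) For an orthogonal matrix $O$, the laws of $W$ and $OW$ are within total variation distance $\frac{\sqrt n}{\sigma}\|O\Lambda O^T-\Lambda\|_F$.*

*(b) For $i\ne j$, any $l$ and any $\epsilon>0$,*
$$\mathbb P\big(|W_{il}|<\epsilon|W_{jl}|\big)\le C\sqrt{\epsilon\,(1+\sqrt n\,|\lambda_i-\lambda_j|/\sigma)}.$$

**Proof.** The matrix $OW$ has the law of the eigenvector matrix of $\rho O\Lambda O^T+\sigma Z$. In coordinates orthonormal for the Frobenius norm, $\sigma Z$ is Gaussian with covariance $(2\sigma^2/n)I$. Part (a) is the usual bound for two shifts of a Gaussian.

For (b), put $y=\sqrt n|\lambda_i-\lambda_j|/\sigma$ and $L=\lfloor(\epsilon(1+y))^{-1/2}\rfloor$. We may assume $L\ge1$, and then $\epsilon L\le1$. On the event in question, the vector $(W_{il},W_{jl})$ makes an angle less than $\epsilon$ with a fixed line. Rotating the $(i,j)$ plane by the angles $2\epsilon t$, $0\le t<L$, gives $L$ disjoint events. By (a), their probabilities differ from the original one by at most $C\epsilon Ly$. The original probability is thus at most $1/L+C\epsilon Ly$. ∎

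### 5.2 Proof of Proposition 1

Condition on $(\Lambda,\mu,W)$, and let $x_1,\dots,x_n$ be the rows of $V$. For a sign vector $s$,
$$\sum_{i\le k}s_ia_iv_iu_i^T=VMV^T,\qquad M=\mathrm{diag}(s_1a_1,\dots,s_ka_k,0,\dots,0)\,W^T.$$
Here $\|M\|\le C$, $\|M\|_F=\alpha$ and $|\mathrm{Tr}\,M|\le T$. A permutation $\psi$ of a node set $F$ has score $\sum_{p\in F}x_p^TMx_{\psi(p)}$.

We claim that w.h.p. the following hold for all $s$ and all $F$, where $\beta=|F|/n$.

1. The identity on $F$ scores at most $\beta T+C\alpha$.
2. Every permutation of $F$ without fixed points scores at most $\beta\alpha\sqrt{2\log n}+C\alpha$.
3. If $r$ is as in (b) and $T\le\alpha\sqrt{2\log r}$, some permutation of $F$ scores at least $(\beta-o(1))\alpha\sqrt{2\log r}$.

Each score is a $2\alpha$-Lipschitz function of $V$, and so is any maximum of scores. There are at most $4^n$ pairs $(s,F)$. By (F3), w.h.p. the three quantities in the claims are within $C\alpha$ of their means for all of these pairs. It therefore suffices to bound the means.

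*Claim 1.* The mean is $\beta\,\mathrm{Tr}\,M\le\beta T$.

*Claim 2.* Given $x_p$, any other row is uniform on the unit sphere of $x_p^\perp$. So $x_p^TMx_q$ is centered and sub-Gaussian with variance proxy $|M^Tx_p|^2/(n-1)$. Since $\mathbb E|M^Tx_p|^2=\alpha^2/n$,
$$\mathbb E\max_{q\ne p}x_p^TMx_q\le\frac{\alpha\sqrt{2\log n}}{n-1}.$$
Summing over $p\in F$ gives the claim.

*Claim 3.* Split $F$ into pairs of groups $(S,S')$, each group of size $r$. Fix the fewer than $2r$ remaining nodes, which contribute at least $-2rT/n$ to the mean. We map $S$ onto $S'$ and $S'$ onto $S$. By symmetry, it suffices to find a bijection $S\to S'$ with mean score at least $(1-o(1))\frac rn\alpha\sqrt{2\log r}$.

Reveal the rows in $S'$. Then reveal the rows in $S$ one at a time, assigning each to its best unused partner. At a given step, let $H$ be the span of the rows already revealed, and let $\Pi$ be the projection onto $H^\perp$. The new row is uniform on the unit sphere of $H^\perp$, so its conditional mean gain is nonnegative.

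For $q\ne q'$ in $S'$, the vector $y=(x_q-x_{q'})/\sqrt2$ is uniform on the unit sphere. Given $y$, the space $H\cap y^\perp$ is a uniform subspace of $y^\perp$ of dimension less than $2r$. Write $y$ as a normalized Gaussian vector and apply Hanson–Wright, using $\log r=o(k)$. With probability $1-O(r^{-3})$,
$$|My|^2=(1+o(1))\frac{\alpha^2}{n},\qquad |y^TMy|\le \frac{C(T+\alpha\sqrt{\log r})}{n}=o\Big(\frac{\alpha}{\sqrt n}\Big),$$
and the projection of $My$ onto $H\cap y^\perp$ has squared length at most $C(r/n)|My|^2$. So with probability $1-o(1)$, all pairs $q\neq q'$ satisfy
$$|\Pi M(x_q-x_{q'})|^2\ge(2-o(1))\alpha^2/n .$$

Write the new row as $g/|g|$, with $g$ standard Gaussian in $H^\perp$. Its direction is independent of $|g|$, and $\mathbb E|g|\le\sqrt n$. Suppose $t$ partners are unused. On the event above, Sudakov–Fernique bounds the conditional mean gain below by $(1-o(1))\frac\alpha n e_t$, where $e_t$ is the mean maximum of $t$ independent standard Gaussians. Since $\sum_{t\le r}e_t\sim r\sqrt{2\log r}$, Claim 3 follows.

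Now take a maximizer of LRA, and let $F$ be its set of fixed points. Its score is at least $T$. Claim 1 for $F$ and Claim 2 for the complement of $F$ give
$$T\le\beta T+(1-\beta)\alpha\sqrt{2\log n}+C\alpha .$$
Under (a), this forces $1-\beta\le C/(\epsilon\sqrt{\log n})$.

Permuting $F$ cannot increase the score of a maximizer. Under (b), Claims 1 and 3 therefore give
$$(\beta-o(1))\alpha\sqrt{2\log r}\le\beta T+C\alpha,$$
which forces $\beta=o(1)$. ∎

### 5.3 Resolvent Estimates

In this subsection $k\to\infty$. All losses are powers of $k$ rather than of $n$, which is what allows $k$ to be polylogarithmic. Put $\Delta=n^{-2/3}k^{-1/3}$ and
$$\mathcal D=\{E+\mathrm i\eta:\ |E|\le2,\ \ 2-E\le8k\Delta,\ \ 0<\eta\le\min(\eta_0,k\Delta)\}.$$
We have $2-\gamma_k\le4k\Delta$. On $\mathcal D$,
$$|m(z)+E/2|\le C\sqrt{k\Delta}=C/(n\Delta). \tag{5.2}$$

Let $\nu_i=\sum_jW_{ji}^2\delta_{\lambda_j}$, with Stieltjes transform $g_i(z)=u_i^T(A-z)^{-1}u_i$. We can write $A=\rho B+\sigma Z'$, where $Z'=\sigma A-\rho Z$ is a GOE matrix independent of $B$. The Schur complement formula in the eigenbasis of $B$ gives
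$$1/g_i(z)=\rho\mu_i+\sigma\zeta_i-z-\sigma^2Q_i(z),\qquad Q_i(z)=\xi_i^T(A^{(i)}-z)^{-1}\xi_i. \tag{5.3}$$
Here $\zeta_i\sim N(0,2/n)$, the matrix $A^{(i)}$ is the compression of $A$ to $u_i^\perp$, and $\xi_i\sim N(0,I/n)$ is independent of $A^{(i)}$.

**Lemma 2.** *Fix $0<\tau<1/10$. W.h.p., for all $z\in\mathcal D$ and all $f\in\{m_n,Q_1,\dots,Q_k\}$,*
$$|f(z)-m(z)|\le k^\tau\Big(\sqrt{\frac{\mathrm{Im}\,m(z)}{n\eta}}+\frac1{n\eta}\Big). \tag{5.4}$$
*Moreover, w.h.p., for all $i\le k$ we have $|\lambda_i-\mu_i|\le k^\tau\sigma/\sqrt n$, and on $\mathcal D$*
$$1/g_i(z)=-\mathrm i\eta-\sigma^2\big(Q_i(z)+E/2\big)+O\big(\sigma^4+|\lambda_i-E|+k^\tau\sigma/\sqrt n\big), \tag{5.5}$$
*where the error term is real.*

**Proof.** Take a grid of mesh $\Delta/k$ in $\mathcal D\cap\{\eta\ge\Delta\}$. It has $O(k^4)$ points. By (F1) with large $q$, w.h.p. $|m_n-m|\le k^{\tau/3}/(n\eta)$ on the grid.

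Let $m^{(i)}=\frac1n\mathrm{Tr}(A^{(i)}-z)^{-1}$. Interlacing gives $|m^{(i)}-m_n|\le C/(n\eta)$. By Hanson–Wright,
$$|Q_i-m^{(i)}|\le k^{\tau/3}\sqrt{\mathrm{Im}\,m^{(i)}/(n\eta)}$$
except with probability $Ce^{-ck^{\tau/3}}$. So w.h.p. (5.4) holds on the grid with $Ck^{\tau/2}$ in place of $k^\tau$. By (5.2), $\mathrm{Im}\,f\le Ck^{\tau/2}/(n\Delta)$ there.

Each $f$, and also $m$, is the Stieltjes transform of a positive measure. Hence $|f'|\le\mathrm{Im}\,f/\eta$, and $\eta\,\mathrm{Im}\,f(E+\mathrm i\eta)$ increases with $\eta$. The first fact extends the bounds from the grid to all $\eta\ge\Delta$. For $\eta<\Delta$, the two facts give
$$|f(E+\mathrm i\eta)-f(E+\mathrm i\Delta)|\le\frac{\Delta\,\mathrm{Im}\,f(E+\mathrm i\Delta)}{\eta}\le\frac{Ck^{\tau/2}}{n\eta},$$
and the same holds for $m$. This proves (5.4).

By (5.1) and Gaussian tails, w.h.p. $|\lambda_i-\mu_i|+\sigma|\zeta_i|\le k^\tau\sigma/\sqrt n$ for all $i\le k$. Since $|\rho-1+\sigma^2/2|\le\sigma^4$, (5.3) gives (5.5). ∎

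We pass from transforms to measures by the following standard argument.

**Lemma 3.** *Let $\nu$ be a positive measure with Stieltjes transform $f$. Let $I$ be an interval, $\eta\ll\eta'\ll|I|$ and $y>0$. If $\mathrm{Im}\,f(E+\mathrm i\eta)\le(1+o(1))\pi y$ for all $E$ within $\eta'$ of $I$, then $\nu(I)\le(1+o(1))y|I|$. If in addition $\mathrm{Im}\,f\sim\pi y$ uniformly over $E\in I$ at both heights $\eta$ and $\eta'$, then $\nu(I)\sim y|I|$.*

**Proof.** For the upper bound, integrate $\mathrm{Im}\,f(E+\mathrm i\eta)$ over $I$ enlarged by $\eta'$ on each side. Each unit of mass in $I$ contributes $\pi-o(1)$. For the lower bound, integrate over $I$ shrunk by $\eta'$ on each side. Each unit of mass in $I$ contributes at most $\pi$. The mass outside $I$ adds at most $2(\eta/\eta')\,\mathrm{Im}\,f(E+\mathrm i\eta')=o(y)$ to the integrand. ∎

Fix $b\in(0,1]$, put $N=\lfloor k^{b/10}\rfloor$, and use Lemma 2 with $\tau=b/50$. Let $\kappa_0=(k^{1/4}/n)^{2/3}$. Call $E_0$ *regular* if $2-E_0\le7k\Delta$ and $2-|E_0|\ge\kappa_0$.

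At a regular point, the local spacing $d=1/(n\varphi(E_0))$ satisfies $Nd=o(2-|E_0|)$. Also $k^\tau=o(N^{1/4})$. So (5.4) and the formula for $m$ give, uniformly,
$$f(z)+E/2=(\mathrm i\pi+o(1))\,\varphi(E_0)\qquad\text{for } |E-E_0|\le4Nd,\quad \eta\in\{N^{1/2}d,\ N^{3/4}d\}. \tag{5.6}$$

**Lemma 4.** *W.h.p. the following hold uniformly over $i\le k$ with $\hat\imath\ge\sqrt k$. The point $\lambda_i$ is regular, $\varphi(\lambda_i)\sim\varphi(\gamma_i)$, and $a_i\sim h(\gamma_i)^2$. Any $N'\in[N,2N]$ consecutive eigenvalues that include $\lambda_i$ span an interval of length $(1+o(1))N'/(n\varphi(\gamma_i))$.*

**Proof.** Apply Lemma 3 and (5.6) to $m_n$. An interval that contains a regular point and has length $\ell\in[Nd/2,3Nd]$ then contains $(1+o(1))\ell/d$ eigenvalues.

By (F2) with $k=1$, w.h.p. $\lambda_1\le2+\kappa_0$. The number of eigenvalues above $2-\kappa_0$ is then at most $2n\kappa_0\,\mathrm{Im}\,m_n(2+\mathrm i\kappa_0)=O(k^{1/4})$. Adding up intervals, we get for regular $E$
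$$\#\{j:\lambda_j\ge E\}=(1+o(1))\,n\int_E^2\varphi+O(k^{1/4}).$$
Hence $2-\lambda_i\sim2-\gamma_i$ for $\sqrt k\le i\le\min(k,n/2)$.

If $k>n/2$, then $7k\Delta>4$. Counting from the lower edge in the same way gives $2+\lambda_i\sim2+\gamma_i$ for the remaining indices. Together with the interval count and $\max_{i\le k}|\lambda_i-\mu_i|=o(1)$, this proves all the assertions. ∎

### 5.4 Proof of Proposition 2

**Part (a).** Split $\mathcal J$ into blocks of between $N$ and $2N$ consecutive indices. Within a block $J$, the quantities $w_i$, $\varphi(\gamma_i)$ and $h(\gamma_i)$ are constant up to a factor $1+o(1)$. Write $w_J$ and $\varphi_J$ for the values at its first index, and put $d_J=1/(n\varphi_J)$.

Let $I_J$ be the interval spanned by $\{\lambda_j:j\in J\}$. For $i\in J$ put $c_i=(W_{ji})_{j\in J}$, so that $|c_i|^2=\nu_i(I_J)$. We first find the length of $c_i$ and then treat its direction.

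*Length.* The error in (5.5) is real. At the points of (5.6) with $E_0=\lambda_i$, it follows that
$$|g_i(z)|\le\frac{1}{\sigma^2\,\mathrm{Im}\,Q_i(z)}=\frac{1+o(1)}{\pi\sigma^2\varphi_J}.$$
By Lemmas 3 and 4, w.h.p. and uniformly over blocks,
$$|c_i|^2\le(1+o(1))\frac{|J|\,d_J}{\pi^2\sigma^2\varphi_J}=(1+o(1))\frac{|J|}{w_J}. \tag{5.7}$$

Note that $\sigma^2\varphi_J\asymp w_Jd_J\asymp\sqrt{w_J}\,\sigma/\sqrt n$, with $w_J\ge k^b$. Thus $\eta$, $|\lambda_i-E|$ and $k^\tau\sigma/\sqrt n$ are all $o(\sigma^2\varphi_J)$. If $\sigma^2=o(\varphi_J)$, so is $\sigma^4$. In that case (5.5) gives $g_i(z)\sim\mathrm i/(\pi\sigma^2\varphi_J)$, and (5.7) holds with equality.

*Direction.* Let $t_J\sim\sqrt{2/(\pi|J|)}$ be the mean absolute value of a coordinate of a uniform unit vector in $\mathbb R^J$. Define
$$R_J(W)=\frac{\Big|\sum_{i\in J}|W_{ii}|-t_J\sum_{i\in J}|c_i|\Big|}{\sqrt{|J|}\,\max_{i\in J}|c_i|},$$
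with $0/0=0$. Always $R_J\le\sqrt{|J|}$.

Let $O$ be an independent Haar orthogonal matrix acting on the coordinates in $J$, with rows $o_i$. Replacing $W$ by $OW$ preserves each $|c_i|$ and turns $\sum|W_{ii}|$ into $\sum|o_i^Tc_i|$. As a function of $O$, this sum has mean $t_J\sum|c_i|$ and Lipschitz constant at most $\sqrt{|J|}\max|c_i|$. It is also invariant under sign changes of rows. So (F3) gives $\mathbb E_O R_J(OW)\le CN^{-1/2}$.

The event $\mathcal E_J=\{|I_J|\le4Nd_J\}$ depends only on $\Lambda$, and w.h.p. it holds for all blocks. On this event $\|O\Lambda O^T-\Lambda\|_F\le CN^{3/2}d_J$. By Lemma 1(a), the conditional laws of $W$ and $OW$ are within $CN^{3/2}/\sqrt{w_J}$ in total variation. Hence
$$\mathbb E\big[R_J(W)\mathbf 1_{\mathcal E_J}\big]\le CN^{-1/2}+CN^2k^{-b/2}=o(1).$$
By Markov's inequality, w.h.p.
$$\sum_JR_J\,\frac{|J|}{\sqrt{w_J}}=o\Big(\sum_J\frac{|J|}{\sqrt{w_J}}\Big).$$

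By (5.7), the denominator of $R_J$ is at most $2|J|/\sqrt{w_J}$. Also by (5.7),
$$t_J\sum_{i\in J}|c_i|\le(1+o(1))\,|J|\sqrt{2/(\pi w_J)},$$
with equality when (5.7) is an equality. Summing over blocks and using $a_i\sim h(\gamma_i)^2$ proves (a).

**Part (b).** Use Lemma 2 with $\tau=1/100$. The hypothesis says that $\omega=\sigma/\sqrt n$ satisfies $\omega\le k^\tau\Delta$. Let $k/4\le i\le k/2$, $\eta=k^{3\tau}\omega$ and $z=\lambda_i+\mathrm i\eta$. By Lemma 4, w.h.p. $z\in\mathcal D$ for all such $i$. By (5.2) and (5.4),
$$\sigma^2|Q_i(z)+\lambda_i/2|\le Ck^\tau\Big(\frac{\omega^2}{\Delta}+\frac{\omega^2}{\eta}\Big)\le Ck^{2\tau}\omega .$$
Also $\sigma^4=n^2\omega^4\le k^{3\tau-1}\omega$. So (5.5) gives $1/g_i(z)=-\mathrm i\eta+o(\eta)$, and therefore
$$\sum_jW_{ji}^2\,\frac{\eta^2}{(\lambda_j-\lambda_i)^2+\eta^2}=\eta\,\mathrm{Im}\,g_i(z)=1-o(1).$$

Since $\sum_jW_{ji}^2=1$, the set $D_i=\{j:|\lambda_j-\lambda_i|\le\eta\}$ carries $1-o(1)$ of this mass. By (5.4), $|D_i|\le2n\eta\,\mathrm{Im}\,m_n(z)\le Ck^{4\tau}$. Some $j\in D_i$ thus has $|W_{ji}|\ge k^{-3\tau}$.

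The set $D_i$ depends only on $\Lambda$. When $|D_i|\le Ck^{4\tau}$, Lemma 1(b) gives
$$\mathbb P\big(\exists j\in D_i:\ |W_{ii}|<k^{-12\tau}|W_{ji}|\ \big|\ \Lambda\big)\le Ck^{4\tau}k^{-9\tau/2}=o(1).$$
So w.h.p. $|W_{ii}|\ge k^{-15\tau}$ for all but $o(k)$ of these indices, and $T\ge ck^{0.85}\ge k^{4/5}$. ∎

### 5.5 Proof of Theorem 2

By Lemma 4, $\alpha^2\sim n\int_{\gamma_k}^2h^4\varphi$ w.h.p. For $\hat\imath\ge\sqrt k$ we have $\gamma_{i-1}-\gamma_i\sim1/(n\varphi(\gamma_i))$. A Riemann sum then gives
$$\sum_{i\le k,\ \hat\imath\ge\sqrt k}h(\gamma_i)^2\sqrt{\frac2{\pi w_i}}\ \sim\ \frac{\sqrt{2n}}{\pi^{3/2}\sigma}\int_{\gamma_k}^2h^2\ \sim\ \frac{\sigma_*}{\sigma}\,\alpha\sqrt{2\log n}. \tag{5.8}$$
For fixed $t>0$, the indices with $\hat\imath<tk$ account for a fraction $O(t^{2/3})$ of this sum.

Suppose $\sigma\ge(1+\epsilon)\sigma_*$. For $\hat\imath\ge\sqrt k$ we have $w_i\ge ck^{2/3}/\log n\ge ck^{1/6}$, so (3.2) applies with $b=1/7$. The other indices add $O(\sqrt k)=O(\alpha)$ to $T$. Hence w.h.p.
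$$T\le\big((1+\epsilon)^{-1}+o(1)\big)\,\alpha\sqrt{2\log n}.$$
LRA fails by Proposition 1(b) with $r=\lfloor n/\log n\rfloor$.

Suppose $\sigma\le(1-\epsilon)\sigma_*$. By passing to subsequences, it suffices to treat two cases.

If $\sigma^2n^{1/3}k^{2/3}\le k^{1/50}$, then $T\ge k^{4/5}$ by Proposition 2(b), while $\alpha\sqrt{\log n}\le Ck^{3/4}$.

Otherwise, take $\mathcal J=\{i\le k:\hat\imath\ge tk\}$ with $t$ small. On $\mathcal J$ we have $w_i\ge k^{1/60}$ and $\sigma^2\le\sigma_*^2=o(\varphi(\gamma_i))$. The equality case of (3.2), together with (5.8), gives $T\ge(1+\epsilon/2)\alpha\sqrt{2\log n}$ w.h.p.

In both cases LRA succeeds by Proposition 1(a). ∎

### 5.6 Proof of Theorem 1(a)

**Step 1: the top gaps are not too small.** Fix a large $R$. Put $\eta=R(k/n)^{2/3}$ and $z_0=2+\eta+\mathrm i\eta$. Let $\mathcal G$ be the event that $|\lambda_i-2|\le\eta/2$ for all $i\le k+1$, and that $|m_n(z_0)-m(z_0)|\le\sqrt\eta$. By (F1) and (F2), $\limsup_n\mathbb P(\mathcal G^c)\to0$ as $R\to\infty$.

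For $i\le k$ and $y>\lambda_{i+1}$, define the decreasing function
$$H_i(y)=\sum_{j>i}\frac1{y-\lambda_j}-\frac{ny}2 .$$
We have $m(z_0)=-1+O(\sqrt\eta)$ and $k/\eta\le n\sqrt\eta$. So on $\mathcal G$,
$$H_i(2+\eta)\ge-n\,\mathrm{Re}\,m_n(z_0)-\frac k\eta-\frac{n(2+\eta)}2\ge-C_0n\sqrt\eta. \tag{5.9}$$

The eigenvalues have joint density proportional to $\prod_{j<l}(\lambda_j-\lambda_l)\,e^{-n\sum\lambda_j^2/4}$. Condition on $\lambda_{i+1},\dots,\lambda_n$ and on the differences $\lambda_l-\lambda_i$ for $l<i$. The conditional density of the gap $x=\lambda_i-\lambda_{i+1}$ then has logarithmic derivative $\sum_{l\le i}H_i(\lambda_l)$.

Consider the event that $\lambda_{i+1}+\lambda_1-\lambda_i\le2+\eta/2$ and $H_i(2+\eta)\ge-C_0n\sqrt\eta$. It is determined by the conditioning, and it contains $\mathcal G$ by (5.9). Put $x_0=(C_0kn\sqrt\eta)^{-1}$, which is at most $\eta/2$ for large $R$. On this event the logarithmic derivative is at least $-1/x_0$ for $x\le x_0$. Comparing with the density on $[x_0/2,x_0]$, we see that the density is at most $2e/x_0$ on $[0,x_0/2]$.

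Put $g=x_0/(Rk)=c_Rk^{-7/3}n^{-2/3}$. By a union bound, the probability that $\mathcal G$ holds and one of the first $k$ gaps is below $g$ is at most $2e/R$.

**Step 2: the top eigenvectors move little.** By (5.1), the first $k+1$ eigenvalues move by $O_{\mathbb P}(k\sigma/\sqrt n)=o_{\mathbb P}(g)$ along the path $A_\theta$. Let $\mathcal G_\theta$ be the event that the first $k$ gaps of $A_\theta$ are at least $g/2$, and that its first $k$ eigenvalues are within $\eta$ of $2$. With probability arbitrarily close to one for large $R$, $\mathcal G_\theta$ holds for all $\theta\le\theta_0$.

On $\mathcal G_\theta$, for $i\le k$ and $j\ne i$, the eigenvalues of $A_\theta$ satisfy $|\lambda_j-2-\mathrm i\eta|\le(5\eta/g)|\lambda_j-\lambda_i|$. First-order perturbation theory and (F1) give
$$\mathbb E\big[|\dot v_i|^2\mathbf 1_{\mathcal G_\theta}\big]=\mathbb E\Big[\frac{\mathbf 1_{\mathcal G_\theta}}n\sum_{j\ne i}\frac1{(\lambda_i-\lambda_j)^2}\Big]\le\frac{25\eta}{g^2}\,\mathbb E\,\mathrm{Im}\,m_n(2+\mathrm i\eta)\le\frac{C_Rk}{ng^2}.$$

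Let $D=\sum_{i\le k}\min_\pm|v_i\pm u_i|^2$. When all the events $\mathcal G_\theta$ hold, $D\le\theta_0\int_0^{\theta_0}\sum_{i\le k}|\dot v_i|^2d\theta$. Since $R$ is arbitrary,
$$D=O_{\mathbb P}(\sigma^2k^{20/3}n^{1/3})=o_{\mathbb P}(n^{-2/k}).$$

**Step 3: few nodes can be misplaced.** LRA minimizes $\sum_ia_i|v_i-s_iXu_i|^2$, and the minimum is at most $CD$. Let $\psi$ be an optimal permutation, and let $y_p\in\mathbb R^k$ consist of the first $k$ coordinates of the row $x_p$ of $V$. By the triangle inequality, some diagonal sign matrix $S$ satisfies
$$\sum_p|y_p-Sy_{\psi(p)}|^2\le CD. \tag{5.10}$$

Fix a small $\epsilon>0$. Call $p$ *crowded* if $|y_p-Sy_q|\le\epsilon n^{-1/2-1/k}$ for some $q\ne p$ and some diagonal sign matrix $S$.

W.h.p. $|y_q|^2\le1/2$ for all $q$. Given a row $x_q$ with this property, $x_p$ is uniform on the unit sphere of $x_q^\perp$, so $y_p$ has density at most $(Cn)^{k/2}$. Summing over $q$ and $S$, the expected number of nodes crowded by such rows is at most $n(C\epsilon)^k\le C\epsilon n$.

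By (5.10), at most $CDn^{1+2/k}/\epsilon^2=o_{\mathbb P}(n)$ uncrowded nodes are misplaced. Letting $\epsilon\to0$ completes the proof. ∎

### 5.7 Proof of Theorem 1(b)

By passing to subsequences, we may assume that $k^3n^{-1/k}$ is either bounded away from zero or tends to zero.

In the first case, $k\to\infty$ and eventually $\sigma n^{1/6}\ge k$. Then $w_i\ge k$ for $\sqrt k\le i\le k$, and (3.2) gives $T=O(\sqrt k)=O(\alpha)$. LRA fails by Proposition 1(b) with $r=k$. From now on assume $k^3n^{-1/k}\to0$.

**Step 1: $u_1$ leaves the top eigenspace of $A$.** Let $\ell$ be the distance from $u_1$ to the span of $v_1,\dots,v_k$. We claim that
$$\ell\big/\big(\sqrt k\,n^{-1/k}\big)\to\infty\quad\text{in probability}. \tag{5.11}$$

Fix $R$ and suppose $\ell<R\sqrt k\,n^{-1/k}$. This bound is $o(1)$, so some $j\le k$ has $|W_{j1}|\ge(2k)^{-1/2}$. Hence
$$|W_{k+1,1}|\le\ell<\sqrt2\,Rk\,n^{-1/k}\,|W_{j1}|.$$
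By Lemma 1(b), (F2) and a union bound over $j$, the conditional probability of this given $\Lambda$ is
$$O_{\mathbb P}\Big(\big(k^3n^{-1/k}+k^{11/3}n^{-1/6-1/k}/\sigma\big)^{1/2}\Big)=o_{\mathbb P}(1).$$
This proves (5.11).

**Step 2: a constraint on fixed points.** Condition on $(\Lambda,\mu,W)$ and fix a sign vector $s$. Let $Y^\pm$ be the $n\times k$ matrices with columns $\sqrt{a_i}\,(v_i\pm s_iu_i)$, and denote their rows by $Y^\pm_p$.

Suppose $p$ and $q$ are fixed points of a permutation that is optimal for $s$. Exchanging them does not increase the score, so
$$\sum_{i\le k}s_ia_i\,(v_i(p)-v_i(q))\,(u_i(p)-u_i(q))\ge0 .$$
Equivalently, $|Y^-_p-Y^-_q|\le|Y^+_p-Y^+_q|$. This is Minty's change of variables for monotone sets.

Some linear combination $f$ of the $k+1$ vectors $v_1,\dots,v_k,u_1$, with a unit coefficient vector, is orthogonal to the $k$ columns of $Y^+$. The coefficients can be chosen without reference to $V$. The Gram matrix of these $k+1$ vectors has smallest eigenvalue $1-\sqrt{1-\ell^2}$, so $|f|\ge\ell/\sqrt2$. For fixed points $p$ and $q$,
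$$|f(p)-f(q)|\le C\big(|Y^+_p-Y^+_q|+|Y^-_p-Y^-_q|\big)\le C\,|Y^+_p-Y^+_q|. \tag{5.12}$$

Let $\Pi$ be the projection onto the orthogonal complement of the columns of $Y^+$. Since $V$ is Haar distributed, we may write $f=|f|\,\Pi g/|\Pi g|$, where $g\sim N(0,I_n)$ is independent of $Y^+$. Except with probability $e^{-c\sqrt n}$, we have $|\Pi g|\le2\sqrt n$ and $|g-\Pi g|^2\le\sqrt n$.

**Step 3: few nodes satisfy the constraint.** Fix a large integer $L$. Since $\|Y^+\|_F^2\le Ck$, all but $n/L$ rows of $Y^+$ lie in a ball of radius $C\sqrt{Lk/n}$. By the volume bound for covering numbers, this ball can be split into at most $n/L^2$ cells of diameter at most $C_L\sqrt{k/n}\,n^{-1/k}$. Within each cell, form groups of $L$ nodes. At most $2n/L$ nodes in total remain ungrouped, and the groups depend only on $Y^+$.

Discard the nodes with $|g_p-(\Pi g)_p|>L^{-3}$. There are at most $L^6\sqrt n$ of them. By (5.11) and (5.12), two remaining fixed points in the same group satisfy
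$$|g_p-g_q|\le2L^{-3}+C_L\sqrt k\,n^{-1/k}/\ell\le3L^{-3}.$$

A group contains a pair with $|g_p-g_q|\le3L^{-3}$ with probability at most $1/L$, independently of the other groups. Except with probability $e^{-c_Ln}$, at most $2n/L^2$ groups contain such a pair. Every other group has at most one remaining fixed point. The total number of fixed points is thus at most $5n/L+o(n)$.

The exceptional probabilities allow a union bound over the $2^k\le e^{\log^2n}$ sign vectors. Letting $L\to\infty$ completes the proof. ∎
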